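# The Redundancy of Variable-Rate Slepian-Wolf Coding for Arbitrary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redundancy of variable-rate Slepian-Wolf coding is known for memoryless sources. We determine its leading term when the source block has an arbitrary distribution over a finite alphabet, and the side information comes from a discrete memoryless channel with positive transition probabilities. Measured from $H(X^n|Y^n)/n$, the redundancy is $\sigma_nQ^{-1}(\epsilon_n)/\sqrt n+o(\sqrt{\ln(1/\epsilon_n)/n})$, where $\sqrt n\,\sigma_n$ is the mean conditional standard deviation of $-\ln p(X^n|Y^n)$ given $X^n$. Here $\epsilon_n$ is the maximal error probability, bounded away from one and with $\ln(1/\epsilon_n)=o(n)$. It may be the average error probability if also $\epsilon_n=o(\sqrt{\ln n/n})$.

For every source, the formula holds outside a set of noise levels of vanishing measure. For a stationary source the exceptional set is countable. It is empty for stationary hidden Markov sources, and for all stationary sources when the maximal error probability is constant. For arbitrary sources, exceptional levels do occur. Fixed-rate codes obey no such law: their redundancy need not vanish even for an ergodic source.

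## I. Introduction

In Slepian-Wolf (SW) coding with one encoder [1], a block $X^n$ is compressed without access to the side information $Y^n$ and is recovered by a decoder that has $Y^n$. The *redundancy* of a code is its average rate minus $H(X^n|Y^n)/n$.

For memoryless pairs and suitably vanishing error probability $\epsilon_n$, He et al. [2] found the least redundancy. It is asymptotic to $\sigma_H\sqrt{2\ln(1/\epsilon_n)/n}$ for fixed-rate codes and to $\sigma_D\sqrt{2\ln(1/\epsilon_n)/n}$ for variable-rate codes. Here $\sigma_H^2$ is the variance of $-\ln p(X_1|Y_1)$, and $\sigma_D^2$ is its mean conditional variance given $X_1$. Xu [3] revisited these results with the non-asymptotic equipartition property (NEP) and jar decoding of Yang and Meng [4], [5]. (The factor $\sqrt2$ is missing in [3]; compare the exponent in [6].)

For memoryless sources, then, a variable rate improves a constant. We show that for general sources it does much more. The encoder sees $X^n$, so a variable length absorbs every fluctuation of the source, however irregular. Only the fluctuation caused by the channel from $X^n$ to $Y^n$ remains. We prove that this fluctuation is asymptotically Gaussian for any source, unless the channel sits at a decoding threshold of that source.

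Let the alphabets be finite, and let the channel be memoryless with positive entries. Put

$$\sigma_n=\mathbf E\sqrt{\tfrac1n\operatorname{Var}\big(-\ln p(X^n|Y^n)\,\big|\,X^n\big)}.$$

We show that the least rate of a variable-rate code is

$$\frac{H(X^n|Y^n)}{n}+\frac{\sigma_nQ^{-1}(\epsilon_n)}{\sqrt n}+o\left(\sqrt{\frac{\ln(1/\epsilon_n)}{n}}\right),\tag{1}$$

where $Q$ is the Gaussian tail function. The error probability must satisfy $\limsup\epsilon_n<1$ and $\ln(1/\epsilon_n)=o(n)$. It is either the maximal error probability, or the average error probability with $\epsilon_n=o(\sqrt{\ln n/n})$. The latter range contains the choice $\epsilon_n=1/\sqrt{n\ln n}$ made in [3]. Formula (1) holds for:

1. arbitrary sources, at all noise levels outside a source-dependent set whose measure tends to zero;
2. every stationary source, at all but countably many noise levels;
3. every stationary source whose block entropy $H(X^m)$ exceeds $m$ times the entropy rate by $o(\sqrt m)$, at every noise level;
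4. every stationary source at every noise level, when the maximal error probability is constant.

Neither mixing nor ergodicity is assumed. We also show that the exceptional set in case 1 cannot be removed. We do not determine the redundancy at the exceptional levels.

The closest work on general sources is that of Kuzuoka and Watanabe [7]. They give one-shot bounds and first-order formulas for variable-rate SW coding, and our reduction from codes to conditional quantiles is in their spirit. Second-order results beyond memoryless sources have needed special structure, such as mixtures of memoryless sources [8] or Markov chains [9], both at fixed rate. Side information known to both terminals is treated in [10]. To our knowledge, the variable-rate redundancy had not been determined even for Markov sources.

The main new tool is Theorem 1, an NEP for arbitrary sources with the exact variance. Concentration of the information density for arbitrary inputs, without the exact variance, is well known; see [11]. The proof uses three existing ideas:

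- the variational representation of exponential moments by adapted controls [12];
- Marton's sequential coupling [13];
- the derivative identity behind the area theorem [14] and Montanari's pinning argument [15].

Related perturbation methods give concentration of overlaps in Bayesian inference [16].

Section II sets up the notation and proves the NEP and its consequences. Section III gives the achievability. Section IV gives the converse and shows that fixed-rate codes behave differently.

## II. Preliminary

### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite. Entropies and codeword lengths are measured in nats. We write $X=X^n$ and $Y=Y^n$. The law of $X$ is arbitrary, and $x$ ranges over its support. The block $Y$ is the output of a memoryless channel $W$ with input $X$, and all entries of $W$ are at least $w>0$. We write $Y_S=(Y_i)_{i\in S}$, and $Y_{\sim i}$ for $Y$ without its $i$th symbol. For vectors indexed by $\mathcal Y$, the norm and inner product are Euclidean, and other operations act entrywise. Let $\operatorname{mmse}(\xi|A)=\mathbf E\|\xi-\mathbf E[\xi|A]\|^2$.

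The letter $C$ denotes constants that may change from line to line. Until the end of Section II-B they depend only on $w$. Later they may also depend on the alphabets and on the sequence $\{\epsilon_n\}$.

Define

$$h(x,y)=-\ln p(x|y),\qquad \bar h(x)=\mathbf E[h\,|\,X=x],\qquad V(x)=\operatorname{Var}(h\,|\,X=x),$$

$$\Lambda_x(\theta)=\ln\mathbf E\big[e^{\theta(h-\bar h(x))}\,\big|\,X=x\big],$$

where $h$ alone means $h(X,Y)$. Thus $\sigma_n=\mathbf E\sqrt{V(X)/n}$.

Let $\xi_i=W(\cdot|X_i)$ and $q_i=\mathbf E[\xi_i|Y_{\sim i}]$. Both are probability vectors with entries at least $w$. By Bayes' rule,

$$h(X,Y)=-\ln p(X|Y_{\sim i})+\ln\frac{q_i(Y_i)}{\xi_i(Y_i)}.\tag{2}$$

Changing one symbol of $y$ therefore changes $h(x,y)$ by at most $2\ln(1/w)$. The Azuma-Hoeffding bound gives

$$V(x)\le Cn,\qquad 0\le\Lambda_x(\theta)\le Cn\theta^2.\tag{3}$$

Let $U$ be uniform on $\mathcal Y$. The *noise levels* of $W$ are the channels

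$$W_t=tW+(1-t)U,\qquad 0<t\le1+w.$$

Their entries are at least $w$ for $t\le1$, and at least $w^2$ in general. If $W$ is a binary symmetric channel, changing $t$ changes the crossover probability. Keeping an output of $W_t$ with probability $r$, and otherwise replacing it by a uniform symbol, produces an output of $W_{tr}$. We call this *degradation*.

Let $Y^{(t)}$ be the output of $W_t$ with input $X$. Define

$$\phi_n(t)=\frac1n\sum_{i=1}^n\operatorname{mmse}\big(\xi_i\,\big|\,Y^{(t)}_{\sim i}\big),\qquad \omega_n(\eta)=\phi_n(1-\eta)-\phi_n\Big(\frac1{1-\eta}\Big)$$

for $0<\eta\le w/2$. The function $\phi_n$ takes values in $[0,1]$, and it is nonincreasing by degradation. A large $\omega_n(\eta)$ at small $\eta$ means that $W$ is at a threshold of the source.

Two standard facts will be used. First, let $\tilde Y_i$ be an output of $W_t$, $t\ge1$, that depends on $(A,B)$ only through $X_i$. Its law given $A$ is $t\mathbf E[\xi_i|A]+(1-t)U$, and likewise given $(A,B)$. Pinsker's inequality yields

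$$I(B;\tilde Y_i|A)\ge\tfrac12\big[\operatorname{mmse}(\xi_i|A)-\operatorname{mmse}(\xi_i|A,B)\big].\tag{4}$$

Second, let $T$ contain each element of a finite set independently with probability $r$. For any set function $f$,

$$\frac{d}{dr}\mathbf Ef(T)=\sum_i\mathbf E\big[f(T\cup i)-f(T\setminus i)\big].\tag{5}$$

Such a set $T$ is always known to the observer, and entropies are conditioned on it.

### B. NEP for an Arbitrary Source

**Theorem 1:** There are $C$ and $\eta_0>0$, depending only on $w$, with the following property. For every $n$, every law of $X^n$, every $0<\eta\le\eta_0$ and every $|\theta|\le\eta^6$,

$$\mathbf E\Big|\Lambda_X(\theta)-\frac{\theta^2}2V(X)\Big|\le Cn\theta^2\sqrt{\omega_n(\eta)+\eta}.\tag{6}$$

*Proof:* Put $\kappa=\sqrt{\omega_n(\eta)+\eta}$, and note that $|\theta|\le\kappa$. We perturb $Y$ one symbol at a time and track the conditional entropy of $X$ under the perturbed law. The resulting formula involves only true posteriors, which can be compared by data processing.

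*Step 1: Perturbations.* Let $\pi$ be a uniformly random ordering of $\{1,\dots,n\}$, independent of $X$, and let $\pi^k$ be its first $k$ entries. At stage $k$ write

$$j=\pi(k),\qquad S=\{\pi(1),\dots,\pi(k-1)\},\qquad R=S^c.$$

A *control* is a sequence of vectors $u_k\in\mathbb R^{\mathcal Y}$, where $u_k$ is a function of $(X,\pi^k,Y_S,Y'_S)$. The entries of $u_k$ sum to zero and are bounded by $C|\theta|$. We take $\eta_0$ so small that $\xi_j+u_k\ge w/2$.

At stage $k$, draw $(Y_j,Y_j')$ from a maximal coupling of $\xi_j$ and $\xi_j+u_k$. Then $\Pr\{Y_j\ne Y_j'\}\le C|\theta|$. The construction has three properties.

- (a) The pair $(X,Y)$ has its original law and is independent of $\pi$.
- (b) Given $(X,\pi)$, the symbols of $Y$ drawn after stage $k$ are independent of the first $k$ pairs.
- (c) The law of $(X,Y,Y'_S)$ given $\pi$ depends only on $\pi^{k-1}$.

Define

$$O_k=(\pi,Y'_S,Y_{R\setminus j}),\qquad q'_k=\mathbf E[\xi_j|O_k],\qquad \mathcal D=\sum_k\mathbf E\,D(\xi_j+u_k\|\xi_j).$$

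The chain rule, convexity of divergence and Taylor's formula give

$$D(P_{XY'\pi}\|P_{XY\pi})\le\mathcal D=\frac12\sum_k\mathbf E\langle u_k^2,1/\xi_j\rangle+O(n|\theta|^3)\le Cn\theta^2.\tag{7}$$

*Step 2: The posteriors are stable.* We claim that, for every control,

$$\frac1n\sum_{k=1}^n\mathbf E\|q'_k-q_j\|^2\le C\kappa^2.\tag{8}$$

Fix $k$, and put $N=|R|=n-k+1$ and $M(A)=\operatorname{mmse}(\xi_j|A,\pi^k)$. By (c), given $\pi^{k-1}$ the index $j$ is uniform on $R$ and independent of $(X,Y,Y'_S)$. By (a) and (c), $q_j$ attains $M(Y_S,Y_{R\setminus j})=\phi_n(1)$, and $q'_k$ attains $M(Y'_S,Y_{R\setminus j})$. Let

$$M^*=M(Y_S,Y'_S,Y_{R\setminus j}).$$

Let $(A,B)$ be $(Y_S,Y'_S)$ in either order. Apply Fano's inequality to each pair of symbols, and use the bound $H_b(p)\le2\sqrt p$ on the binary entropy. This gives

$$H(B|A,\pi^{k-1})\le Cn\sqrt{|\theta|}\le Cn\eta^3.$$

Let $t\in\{1,1/(1-\eta)\}$, and let $\tilde Y$ be a fresh output of $W_t$ with input $X$. Let $T$ contain each element of $R$ independently with probability $r$. By (5) and (4),

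$$\begin{aligned}\frac d{dr}I(B;\tilde Y_T|A,\pi^{k-1})&=N\,I(B;\tilde Y_j|A,\tilde Y_{T\setminus j},\pi^k)\\&\ge\frac N2\big[M(A,\tilde Y_{T\setminus j})-M(A,B,\tilde Y_{T\setminus j})\big].\end{aligned}$$

The function being differentiated lies between $0$ and $Cn\eta^3$. So for some $r\in[1-\eta,1]$,

$$M(A,\tilde Y_{T\setminus j})-M(A,B,\tilde Y_{T\setminus j})\le a_k,\qquad a_k=C\eta^2n/N.\tag{9}$$

First take $t=1$ and $A=Y'_S$. Then

$$M(Y'_S,Y_{R\setminus j})\le M(Y'_S,\tilde Y_{T\setminus j})\le M(Y_S,\tilde Y_{T\setminus j})+a_k\le\phi_n(1-\eta)+a_k.\tag{10}$$

The last inequality holds because $(Y_S,\tilde Y_{T\setminus j})$ can be degraded to $Y^{(1-\eta)}_{\sim j}$.

Next take $t=1/(1-\eta)$ and $A=Y_S$. Since $tr\ge1$, the observation $\tilde Y_{T\setminus j}$ can be degraded to a fresh output of $W$ on $R\setminus j$. Also, $(Y_S,\tilde Y_{T\setminus j})$ can be simulated from $Y^{(t)}_{\sim j}$. Hence

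$$M^*\ge M(Y_S,Y'_S,\tilde Y_{T\setminus j})\ge M(Y_S,\tilde Y_{T\setminus j})-a_k\ge\phi_n\Big(\frac1{1-\eta}\Big)-a_k.\tag{11}$$

Compare $q_j$ and $q'_k$ with the estimator that attains $M^*$. By orthogonality, (10) and (11),

$$\mathbf E\|q'_k-q_j\|^2\le2[\phi_n(1)-M^*]+2[M(Y'_S,Y_{R\setminus j})-M^*]\le4\omega_n(\eta)+6a_k.$$

The left side is also at most $2$, and $\min(2,6a_k)\le C\eta\sqrt{n/N}$. Since $\sum_{N=1}^n\sqrt{n/N}\le2n$, claim (8) follows.

*Step 3: The effect of a control on $h$.* Let $H_k$ be the conditional entropy of $X$ given $\pi$, the first $k$ drawn symbols of $Y'$, and the remaining symbols of $Y$. Thus

$$H_0=H(X|Y),\quad H_n=H(X|Y',\pi),\quad H_{k-1}=H(X|O_k,Y_j),\quad H_k=H(X|O_k,Y_j').$$

It follows that

$$H_k-H_{k-1}=\big[H(Y_j|O_k)-H(Y'_j|O_k)\big]-\big[H(Y_j|X,O_k)-H(Y'_j|X,O_k)\big].$$

By (b), the four conditional laws here are, in order,

$$q'_k,\qquad q'_k+\mathbf E[u_k|O_k],\qquad\xi_j,\qquad\xi_j+\mathbf E[u_k|X,O_k].$$

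For a probability vector $p\ge w$ and a zero-sum vector $v=O(\theta)$, we have $H(p+v)=H(p)-\langle v,\ln p\rangle+O(\theta^2)$. Therefore

$$H_k-H_{k-1}=\mathbf E\langle u_k,\ln(q'_k/\xi_j)\rangle+O(\theta^2).$$

Sum over $k$ and replace $q'_k$ by $q_j$. By (8) and the Cauchy-Schwarz inequality, the replacement costs $O(n|\theta|\kappa)$.

The difference $\mathbf Eh(X,Y')-H_n$ is the conditional divergence of $P_{X|Y'\pi}$ from $p(\cdot|Y')$. By the chain rule and (7), it lies in $[0,Cn\theta^2]$. Thus

$$\mathbf Eh(X,Y')-\mathbf Eh(X,Y)=\sum_k\mathbf E\langle u_k,\ln(q_j/\xi_j)\rangle+O(n|\theta|\kappa).\tag{12}$$

Now define

$$g_k(b)=\mathbf E[h\,|\,X,\pi,Y_S,Y_j=b]-\mathbf E[h\,|\,X,\pi,Y_S].$$

This is a function of $(X,\pi^k,Y_S)$, and it is bounded by $2\ln(1/w)$. The variables $g_k(Y_j)$ are the martingale increments of $h$ given $(X,\pi)$. Hence

$$\sum_k\mathbf E\big[\langle\xi_j,g_k^2\rangle\,\big|\,X\big]=V(X).\tag{13}$$

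By (2), the average of $\ln(q_j/\xi_j)$ over $Y_{R\setminus j}$ differs from $g_k$ by a constant vector. By (b) this average can be taken with $u_k$ held fixed, and $u_k$ sums to zero. So $\ln(q_j/\xi_j)$ may be replaced by $g_k$ in (12).

Put $J=\theta[\mathbf Eh(X,Y')-\mathbf Eh(X,Y)]-\mathcal D$. Together with (7), we obtain

$$J=\sum_k\mathbf E\Big[\theta\langle u_k,g_k\rangle-\frac12\langle u_k^2,1/\xi_j\rangle\Big]+O(n\theta^2\kappa).\tag{14}$$

The bracket is at most $\frac{\theta^2}2\langle\xi_j,g_k^2\rangle$, with equality when $u_k=\theta\xi_jg_k$.

*Step 4: Two controls.* Fix $G\subseteq\mathcal X^n$, and write $1_G$ for the indicator of $X\in G$. Both controls below vanish when $X\notin G$.

For the first control, let $\mu_x(y)\propto W^n(y|x)e^{\theta h(x,y)}$. Let $\xi_j+u_k$ be the conditional law under $\mu_X$ of the $j$th symbol, given that the symbols on $S$ equal $Y'_S$. Since $h$ has bounded differences, $u_k=O(\theta)$. For $X\in G$, the block $Y'$ has conditional law $\mu_X$. The chain rule gives $\mathcal D=\mathbf E[1_GD(\mu_X\|W^n(\cdot|X))]$, so $J=\mathbf E[1_G\Lambda_X(\theta)]$. By (13) and (14),

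$$\mathbf E\big[1_G\big(\Lambda_X(\theta)-\theta^2V(X)/2\big)\big]\le Cn\theta^2\kappa.\tag{15}$$

For the second control, take $u_k=1_G\theta\xi_jg_k$. By (13) and (14), $J=\mathbf E[1_G\theta^2V(X)/2]+O(n\theta^2\kappa)$. On the other hand, every law $\nu$ on $\mathcal Y^n$ satisfies the Gibbs variational inequality

$$\theta\big[\mathbf E_\nu h(x,\cdot)-\bar h(x)\big]-D(\nu\|W^n(\cdot|x))\le\Lambda_x(\theta).$$

Together with the first inequality in (7), this gives $J\le\mathbf E[1_G\Lambda_X(\theta)]$. Hence

$$\mathbf E\big[1_G\big(\theta^2V(X)/2-\Lambda_X(\theta)\big)\big]\le Cn\theta^2\kappa.\tag{16}$$

Apply (15) to $G=\{x:\Lambda_x(\theta)>\theta^2V(x)/2\}$ and (16) to its complement. Adding the two gives (6). ∎

### C. The Dispersion

The next result shows when $\sigma_n$ stays positive and identifies its limit. For a stationary source $\mathbf X=(X_i)_{i\in\mathbb Z}$, define

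$$\iota=\ln\frac{p(Y_0\,|\,Y_i,\ i\ne0)}{W(Y_0|X_0)},\qquad\zeta=\mathbf E[\iota\,|\,\mathbf X,Y_{-\infty}^0]-\mathbf E[\iota\,|\,\mathbf X,Y_{-\infty}^{-1}].$$

**Theorem 2:**

1. If the rows of $W$ are distinct, there is $c>0$ depending only on $W$ such that $\sigma_n\ge c\,(H(X^n|Y^n)/n)^2$ for every source.
2. If the source is stationary, $\sigma_n$ converges. If it is also ergodic, the limit is $\sqrt{\mathbf E\zeta^2}$. For a memoryless source this equals $\sigma_D$.

*Proof:* 1) Let $Z=\sum_i(U(Y_i)/\xi_i(Y_i)-1)$. Given $X$, it has mean zero and variance at most $Cn$. So $\mathbf E[hZ]\le Cn\sigma_n$. By (2),

$$\mathbf E[hZ]=\sum_i\mathbf E\langle U,\ln(q_i/\xi_i)\rangle+\sum_i\mathbf E\,D(\xi_i\|q_i).$$

The first sum is nonnegative by Jensen's inequality. The second is at least $n\phi_n(1)/2$ by Pinsker's inequality. Thus $\phi_n(1)\le C\sigma_n$.

Estimate $X_i$ by the row of $W$ nearest to $q_i$. The error probability is at most $C'\mathbf E\|\xi_i-q_i\|^2$, where $C'$ depends on $W$. Fano's inequality then bounds $H(X^n|Y^n)/n$ by a constant times $\sqrt{\phi_n(1)}$, and the claim follows.

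2) Put

$$d_{n,i}=\mathbf E[h|X,Y^i]-\mathbf E[h|X,Y^{i-1}],\qquad A_n=\frac1n\sum_{i=1}^n\mathbf E[d_{n,i}^2|X,Y^{i-1}].$$

Then $V(X)/n=\mathbf E[A_n|\mathbf X]$. Let $\zeta_i$ be $\zeta$ shifted to position $i$. By (2), $d_{n,i}$ is obtained from $\zeta_i$ by replacing the two-sided infinite predictor of $Y_i$ by $q_i$. Martingale convergence gives $\mathbf E|d_{n,i}-\zeta_i|\to0$ as $\min(i,n-i)\to\infty$. All these variables are uniformly bounded. Hence $A_n-\frac1n\sum_if_i\to0$ in $L^1$, where $f_i=\mathbf E[\zeta_i^2|\mathbf X,Y_{-\infty}^{i-1}]$.

Approximate $f_0$ in $L^1$ by a bounded function of $\mathbf X$ and finitely many $Y_i$. Given $\mathbf X$, the shifts of such a function are finitely dependent. Therefore $\frac1n\sum_i(f_i-\mathbf E[f_i|\mathbf X])\to0$ in $L^1$. By the ergodic theorem, $\frac1n\sum_i\mathbf E[f_i|\mathbf X]$ has an $L^1$ limit $v(\mathbf X)$. So

$$A_n\to v(\mathbf X)\quad\text{and}\quad V(X)/n\to v(\mathbf X)\quad\text{in }L^1.\tag{17}$$

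Thus $\sigma_n\to\mathbf E\sqrt{v(\mathbf X)}$. For an ergodic source, $v=\mathbf E\zeta^2$. ∎

### D. Gaussian Approximation of the Conditional Quantiles

From now on, $\epsilon_n\in(0,1)$ and

$$\limsup_{n\to\infty}\epsilon_n<1,\qquad\ell_n=\ln(1/\epsilon_n)=o(n).\tag{18}$$

Consider a sequence of sources and channels, one pair for each $n$, with the alphabets and $w$ fixed. Call it *regular* for $\{\epsilon_n\}$ if, for every real $\lambda$,

$$\mathbf E\Big|\frac1{\ell_n}\Lambda_X\big(\lambda\sqrt{\ell_n/n}\big)-\frac{\lambda^2V(X)}{2n}\Big|\to0.\tag{19}$$

Put $\eta_n=(\ell_n/n)^{1/13}$. For a stationary source with entropy rate $\bar H$, put

$$\Delta_m=H(X^m)-m\bar H=I(X_1^m;X_{-\infty}^0).$$

**Theorem 3:** Fix a channel $W$ with positive entries and a sequence $\{\epsilon_n\}$ satisfying (18). Regularity holds in each of the following cases.

1. The sources are arbitrary, and the channel at length $n$ is $W_{t_n}$ with any $t_n\in(0,1]\setminus B_n$. Here $B_n$ depends on the $n$th source and, for large $n$, has Lebesgue measure at most $4\sqrt{\eta_n}$.
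2. The source is stationary, and the channel is $W_t$ with $t\in(0,1]$ outside a countable set. This set depends only on the source and $W$.
3. The source is stationary with $\liminf_m\Delta_m/\sqrt m=0$, and the channel is $W$.
4. The source is stationary, the channel is $W$, and $\epsilon_n$ is constant.

Case 3 contains every stationary hidden Markov source with finitely many states, because $\Delta_m$ is then at most the logarithm of the number of states.

*Proof:* We have $\sqrt{\ell_n/n}=o(\eta_n^6)$. By Theorem 1, regularity follows whenever $\omega_n(\eta_n)\to0$.

1) When $W$ is replaced by $W_t$, the quantity $\omega_n(\eta)$ becomes

$$\omega_{n,t}(\eta)=t^2\big[\phi_n(t(1-\eta))-\phi_n(t/(1-\eta))\big].$$

Use $t^2\le1/t$ and change the variable to $\ln t$. Since $\phi_n$ is monotone with values in $[0,1]$,

$$\int_0^1\omega_{n,t}(\eta)\,dt\le2\ln\frac1{1-\eta}\le4\eta.$$

Take $B_n=\{t:\omega_{n,t}(\eta_n)>\sqrt{\eta_n}\}$ and apply Markov's inequality.

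2) By stationarity, $n\phi_n(t)$ is subadditive in $n$. So $\phi_n$ converges pointwise to the monotone function $\phi=\inf_m\phi_m$. For every fixed small $\eta$,

$$\limsup_n\omega_{n,t}(\eta_n)\le\phi(t(1-\eta))-\phi(t/(1-\eta)).$$

Regularity therefore holds at every continuity point of $\phi$. A monotone function has only countably many discontinuities.

3) We show that $\phi$ is continuous at $1$. Let $n$ be a multiple of $m$, and split the positions into consecutive blocks $I$ of length $m$. Let $\tilde Y$ be the output of $W_t$ with $t=(1-\eta)^{-2}$. Let $T$ contain each position independently with probability $r$, and put

$$F(r)=\sum_IH(\tilde Y_{T\cap I})-H(\tilde Y_T).$$

This is the divergence of the joint law of the observed blocks from the product of their laws. By data processing,

$$0\le F(r)\le\frac nmH(X^m)-H(X^n)\le\frac nm\Delta_m.$$

Let $I(i)$ be the block containing $i$. For $r\ge1-\eta$, equations (5) and (4) and degradation give

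$$\begin{aligned}F'(r)&\ge\frac12\sum_i\big[\operatorname{mmse}(\xi_i|\tilde Y_{(T\cap I(i))\setminus i})-\operatorname{mmse}(\xi_i|\tilde Y_{T\setminus i})\big]\\&\ge\frac n2\Big[\phi_m(t)-\phi_n\Big(\frac1{1-\eta}\Big)\Big].\end{aligned}$$

Integrate over $[1-\eta,1]$, let $n\to\infty$, and use $\phi\le\phi_m$. This yields

$$\phi(1-\eta)-\phi\Big(\frac1{1-\eta}\Big)\le\phi_m(1-\eta)-\phi_m(t)+\frac{2\Delta_m}{\eta m}.$$

By Pinsker's inequality, the laws $W_{1-\eta}^m(\cdot|x)$ and $W_t^m(\cdot|x)$ are within $C\eta\sqrt m$ in total variation. The squared error is bounded, so $\phi_m(1-\eta)-\phi_m(t)\le C\eta\sqrt m$.

With $\eta=a/\sqrt m$, the jump of $\phi$ at $1$ is thus at most $Ca+2\Delta_m/(a\sqrt m)$. Let $m\to\infty$ along a subsequence on which $\Delta_m/\sqrt m\to0$, and then let $a\to0$.

4) Let $\theta=\lambda/\sqrt n$, and put

$$K=\sum_i\ln\mathbf E[e^{\theta d_{n,i}}|X,Y^{i-1}],\qquad Z=e^{\theta(h-\bar h(X))-K}.$$

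Then $\mathbf E[Z|X]=1$. Since $K\ge0$, (3) shows that $\mathbf E[Z^2|X]$ is bounded. Moreover, $K=\lambda^2A_n/2+O(n^{-1/2})$ is bounded, so (17) gives $K-\lambda^2V(X)/(2n)\to0$ in $L^2$.

We have $e^{\Lambda_X(\theta)}=\mathbf E[Ze^K|X]$. By the Cauchy-Schwarz inequality, this differs from $e^{\lambda^2V(X)/(2n)}$ by a term tending to zero in $L^1$. Both quantities are at least $1$, so the same holds for their logarithms. Since $\ell_n$ is constant, this is (19) after rescaling $\lambda$. ∎

For $0<\delta<1$, define the conditional quantile

$$\tau_x(\delta)=\min\big\{a:\Pr\{h-\bar h(x)>a\,|\,X=x\}\le\delta\big\}.$$

**Lemma 1:** Assume (18) and regularity, and let $\ln(1/\delta_n)/\ell_n\to1$. Then $|\tau_x(\delta_n)|\le C\sqrt{n\ell_n}$ for all $x$ and all large $n$, and

$$\mathbf E\big|\tau_X(\delta_n)-\sqrt{V(X)}\,Q^{-1}(\epsilon_n)\big|=o(\sqrt{n\ell_n}).\tag{20}$$

*Proof:* By (3), the Chernoff bound gives $\tau_x(\delta_n)\le C\sqrt{n\ell_n}$, and Chebyshev's inequality gives $\tau_x(\delta_n)\ge-C\sqrt n$. The variable in (20), divided by $\sqrt{n\ell_n}$, is therefore bounded. It suffices to show that it tends to zero in probability.

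By a diagonal argument, there are sets $G_n$ with $\Pr\{X\in G_n\}\to1$ on which the difference in (19) tends to zero uniformly, for each rational $\lambda$. Take any $x_n\in G_n$. Every subsequence has a further subsequence on which $V(x_n)/n\to v$ and $\epsilon_n\to\epsilon\in[0,1)$. Along it, by convexity,

$$\ell_n^{-1}\Lambda_{x_n}\big(\lambda\sqrt{\ell_n/n}\big)\to\lambda^2v/2\qquad\text{for all real }\lambda.$$

If $\epsilon>0$, the conditional law of $(h-\bar h(x_n))/\sqrt n$ tends to $\mathcal N(0,v)$, because the moment generating functions converge. Since $\delta_n\to\epsilon$, we get $\tau_{x_n}(\delta_n)/\sqrt n\to\sqrt v\,Q^{-1}(\epsilon)$.

If $\epsilon=0$, the Gärtner-Ellis theorem [17, Theorem 2.3.6] gives, for $a>0$,

$$\ell_n^{-1}\ln\Pr\big\{h-\bar h(x_n)>a\sqrt{n\ell_n}\,\big|\,X=x_n\big\}\to-\frac{a^2}{2v},$$

where the limit is $-\infty$ if $v=0$. Together with $\tau_{x_n}(\delta_n)\ge-C\sqrt n$, this shows that $\tau_{x_n}(\delta_n)/\sqrt{n\ell_n}\to\sqrt{2v}$. Also $Q^{-1}(\epsilon_n)\sim\sqrt{2\ell_n}$.

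In both cases the normalized difference tends to zero at $x_n$. Since $x_n$ was arbitrary, it tends to zero uniformly on $G_n$. ∎

## III. Achievability

A variable-rate code $\mathcal C_n$ consists of an encoder from $\mathcal X^n$ to a prefix-free set of binary strings, and a decoder that produces $\hat X$ from the codeword and $Y$. Different blocks may share a codeword. Let $L(x)$ be the codeword length in nats, and put

$$r(\mathcal C_n)=\frac1n\mathbf EL(X),\qquad e(x)=\Pr\{\hat X\ne X\,|\,X=x\}.$$

The maximal error probability is $\max_xe(x)$, and the average error probability is $\mathbf Ee(X)$.

**Theorem 4:** Assume (18) and regularity, as in any case of Theorem 3. There are variable-rate codes with maximal error probability at most $\epsilon_n$ and

$$r(\mathcal C_n)\le\frac{H(X^n|Y^n)}n+\frac{\sigma_nQ^{-1}(\epsilon_n)}{\sqrt n}+o\Big(\sqrt{\frac{\ell_n}n}\Big).\tag{21}$$

*Proof:* Put

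$$\delta_n=\epsilon_n\Big(1-\frac1n\Big),\quad\gamma=\ln\frac{n^2}{\epsilon_n},\quad a(x)=\bar h(x)+\tau_x(\delta_n),\quad k(x)=\Big\lceil\frac{a(x)+\gamma}{\ln2}\Big\rceil.$$

Here $a(x)\ge0$, since it is a quantile of $h$. Let $k_0=\lceil n\log_2|\mathcal X|\rceil$. Give each $x$ an independent uniform label of $k(x)$ bits, and define the jar

$$J(y)=\{x:h(x,y)\le a(x)\}.$$

A *collision* occurs if $J(Y)$ contains a block other than $X$ whose label equals that of $X$.

Each $x'\in J(y)$ with $k(x')=k$ satisfies $p(x'|y)\ge2^{-k}e^{\gamma}$. So there are at most $2^ke^{-\gamma}$ such blocks, and the collision probability averaged over the labels is at most $e^{-\gamma}$. Fix a labeling that meets this bound. Call $x$ *bad* if its conditional collision probability exceeds $\epsilon_n/n$. By Markov's inequality, $X$ is bad with probability at most $1/n$.

*Encoding:* If $x$ is bad or $k(x)\ge k_0$, send $x$ itself in $k_0$ bits. Otherwise send its label. A header of fixed length $O(\ln n)$ states which case applies and how many bits follow.

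*Decoding:* If a label is received, output a member of $J(Y)$ that carries it.

*Analysis of error probability:* A block sent in full is decoded correctly. Any other block is decoded correctly unless it lies outside the jar or a collision occurs. Hence $e(x)\le\delta_n+\epsilon_n/n=\epsilon_n$.

*Analysis of rate:* Bad blocks add $O(1)$ to the mean length, so

$$\mathbf EL(X)\le H(X^n|Y^n)+\mathbf E\tau_X(\delta_n)+\gamma+O(\ln n).$$

By (18), $\gamma+O(\ln n)=o(\sqrt{n\ell_n})$. Lemma 1 now gives (21). ∎

## IV. Converse

### A. Variable Rate

**Theorem 5:** Assume (18) and regularity, as in any case of Theorem 3. Let $\mathcal C_n$ be variable-rate codes such that either

- the maximal error probability is at most $\epsilon_n$; or
- the average error probability is at most $\epsilon_n$, and $\epsilon_n=o(\sqrt{\ln n/n})$.

Then

$$r(\mathcal C_n)\ge\frac{H(X^n|Y^n)}n+\frac{\sigma_nQ^{-1}(\epsilon_n)}{\sqrt n}-o\Big(\sqrt{\frac{\ell_n}n}\Big).\tag{22}$$

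*Proof:* Let $\gamma=\ln(n^2/\epsilon_n)$, and put

$$c(x)=\Pr\{\hat X=X,\ h>L(x)+\gamma\,|\,X=x\},\qquad z(x)=e(x)+c(x).$$

For each $y$, the correctly decoded blocks have distinct codewords. Kraft's inequality therefore gives

$$\mathbf Ec(X)\le\sum_yp(y)\sum_{x\text{ correct at }y}e^{-L(x)-\gamma}\le e^{-\gamma}.\tag{23}$$

We also have $\Pr\{h>L(x)+\gamma\,|\,X=x\}\le z(x)$. Hence

$$L(x)\ge\bar h(x)+\tau_x(\delta)-\gamma\qquad\text{whenever }z(x)\le\delta<1.\tag{24}$$

Take $\delta_n=\epsilon_n(1+1/n)$ in the maximal case and $\delta_n=\epsilon_n\ell_n$ in the average case. Lemma 1 applies to both choices. Define

$$G=\{x:z(x)\le\delta_n\},\qquad F=\{x:z(x)>\max(\delta_n,1/2)\}.$$

On $G$, use (24) with $\delta=\delta_n$. Outside $G\cup F$, use (24) with $\delta=1/2$, together with $\tau_x(1/2)\ge-C\sqrt n$. On $F$, use $L(x)\ge0$. This gives

$$\mathbf EL(X)\ge H(X^n|Y^n)+\mathbf E\tau_X(\delta_n)-\gamma-C\sqrt{n\ell_n}\Pr\{X\notin G\}-\mathbf E[h1_F].\tag{25}$$

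Since $\Pr\{h>n\ln|\mathcal X|+a\}\le e^{-a}$ for $a\ge0$,

$$\mathbf E[h1_F]\le n\Pr\{X\in F\}\ln|\mathcal X|+1.$$

In the maximal case, $x\notin G$ implies $c(x)>\epsilon_n/n$. By (23), $\Pr\{X\in F\}\le\Pr\{X\notin G\}\le1/n$.

In the average case, $\mathbf Ez(X)\le2\epsilon_n$. So $\Pr\{X\notin G\}\le2/\ell_n\to0$ and $\Pr\{X\in F\}\le4\epsilon_n$. Here $\ell_n\ge\frac14\ln n$ for large $n$, and so $n\epsilon_n=o(\sqrt{n\ell_n})$.

In both cases the last three terms of (25) are $o(\sqrt{n\ell_n})$. Lemma 1 gives (22). ∎

Theorems 3, 4 and 5 together prove (1).

*Exceptional levels occur.* Let $W$ be a binary symmetric channel with crossover probability in $(0,1/2)$ and capacity $C_0$. By Feinstein's lemma [18] and the central limit theorem, there are channel codes with maximal error probability at most $1/2$ and size $M_n$ satisfying $\ln M_n\ge nC_0-o(\sqrt n)$. Let $X^n$ be uniform on such a code. Then

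$$h=\ln M_n-\ln\big(2^nW^n(Y|X)\big)+\ln\big(2^np(Y)\big).$$

The middle logarithm is a sum of i.i.d. terms with mean $C_0$ and positive variance. The last logarithm is below $-\ln n$ with probability at most $1/n$. So $h\ge\sqrt n$ with probability bounded away from zero. Since $h\ge0$, we get $H(X^n|Y^n)\ge c\sqrt n$ for some $c>0$ and all large $n$.

However, a single constant codeword achieves maximal error probability at most $1/2$. Since $Q^{-1}(1/2)=0$, inequality (22) fails for these sources. The sets $B_n$ in Theorem 3 therefore cannot be dropped.

### B. Fixed Rate

A code has fixed rate if $L(x)$ is constant. For such codes there is no counterpart of (1), even among the ergodic sources in case 3 of Theorem 3.

**Theorem 6:** Let $|\mathcal X|\ge2$, let $W$ have positive entries, and let $\epsilon_n\to0$. There is a stationary ergodic source with $\Delta_m\le\ln(2m)$ such that every sequence of fixed-rate codes with average error probability at most $\epsilon_n$ satisfies

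$$\liminf_{n\to\infty}\Big[r(\mathcal C_n)-\frac{H(X^n|Y^n)}n\Big]>0.$$

*Proof:* Let $H_0>0$ be the conditional entropy of one uniform input letter given its output. Choose $n_1<n_2<\cdots$ such that $\epsilon_n\le4^{-j}$ for all $n\ge n_j$. Take $n_1\ge2$ so large that $H_b(1/n_1)\le H_0/4$.

Divide time into cycles by a stationary renewal process. The cycle length equals $2n_{j+1}$ with probability proportional to $2^{-j}/n_{j+1}$, for $j\ge1$. Its mean is finite, and the cycle covering time $1$ has length $2n_{j+1}$ with probability $2^{-j}$. Each cycle is independently *active* or *idle*, with probability $1/2$ each. Active cycles emit i.i.d. uniform letters, and idle cycles repeat one fixed letter.

The source is a function of a stationary irreducible positive recurrent Markov chain, so it is ergodic. The block $X^m$ is independent of the past once we know the mode at time $1$ and the remaining cycle length truncated at $m$. Hence $\Delta_m\le\ln(2m)$.

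The mode changes at a given time with probability at most $1/n_1$. Conditioning on the sequence of modes gives

$$H(X^n|Y^n)\le\ln2+nH_b(1/n_1)+\frac n2H_0\le\ln2+\frac34nH_0.\tag{26}$$

Now let $n_j\le n<n_{j+1}$. The whole block lies in one active cycle with probability at least $2^{-j-2}$, which is at least $2\epsilon_n$ for large $j$. On this event the source is i.i.d. uniform. So the code has error probability at most $1/2$ for the i.i.d. uniform source.

Apply the argument of (23) to that source, with $\gamma=\ln n$. It gives $\Pr\{h>nr(\mathcal C_n)+\ln n\}\le1/2+1/n$. The law of large numbers then forces $r(\mathcal C_n)\ge H_0-o(1)$. By (26), the lower limit in the theorem is at least $H_0/4$. ∎

If also $\ln(1/\epsilon_n)=o(n)$, Theorem 4 gives variable-rate codes for the same source and the same error probability whose redundancy is $O(\sqrt{\ln(1/\epsilon_n)/n})$.
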